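# Separation by Reversible Tree Languages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms that infer k-reversible tree languages receive k as an input. We prove that it is decidable whether any value of k is adequate for a given task. More precisely, deciding whether two regular tree languages are separated by a k-reversible language for some k is EXPTIME-complete. An exponential value of k always suffices and is sometimes necessary. The upper bounds follow from a delay theorem for trees that holds for every system of local Horn rules. We also prove that separation by complete reset-free tree automata, which accept the group languages of trees, is decidable in polynomial time. On strings this is a consequence of Ash's theorem. The two results together decide separation by complete reset-free automata of arbitrary order.**

***Index Terms*—Delay theorem, grammatical inference, group languages, regular tree languages, separation.**

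## I. Introduction

A method that learns from positive data has to generalize, and nothing in its input says when it has gone too far [2]. A common remedy is to use a family of languages in which every sample has a least superset. Angluin's k-reversible languages [3] form such a family. Sakakibara [4] carried the zero-reversible case over to trees in order to learn context-free grammars from skeletons. López, Sempere and García [1] defined the k-reversible tree languages for all k and gave a polynomial inference algorithm for them (see also [5]).

In an application the target need not be reversible. The learner then returns an upper approximation [6], which shrinks as k grows. Suppose that $T_1$ is the class of patterns to be learned and that $T_2$ is a set of patterns that must be rejected. The method suits the task exactly when, for some k, a k-reversible language contains $T_1$ and is disjoint from $T_2$. For regular $T_1,T_2$ and fixed k this can be checked by a finite computation. The difficulty is to know when to stop increasing k.

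For varieties of string languages, bounds of this kind come from the *delay theorem* of Straubing [7] and Tilson [8]. Place and Segoufin [9] report that attempts to prove such a theorem for trees have failed, and the same gap is noted in [10]. Separation of tree languages is decidable for the piecewise testable class [11] and undecidable for deterministic tree-walking automata [12]. We know of no earlier decision procedure for any of the following three problems, which we solve here.

1. Separation by a k-reversible tree language, for some k, is EXPTIME-complete. For automata with $N$ states it suffices to take $k=2^{O(N^4)}$, and $k=2^{\Omega(N)}$ can be necessary (Theorems 5.1 and 5.2).
2. Separation by a complete reset-free tree automaton is decidable in polynomial time (Theorem 6.4).
3. Separation by a complete order k reset-free tree automaton, for some k, is decidable in exponential time (Theorem 7.2).

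The first and third results rest on a delay theorem (Theorem 4.4). It says that local Horn constraints on trees that can be satisfied by looking to some bounded depth can be satisfied by looking to exponential depth. The constraints are essentially the clauses of two-way alternating tree automata [13]. What is new is the requirement of bounded depth. For strings, van Gool and Marti [14] study the corresponding question in terms of de Bruijn graphs. Our reduction of a merging problem to pairs recalls Černý's test for synchronizing automata [15].

On strings, the second problem is separation by group languages. Its decidability follows from the theorem of Ash [16], or from that of Ribes and Zalesskii [17] together with [18]. Place and Zeitoun [19] gave a direct proof and showed that the problem is P-complete. As in those works, we invert the transitions that lie on cycles. On trees, however, the separating automaton consists of Latin hypercubes rather than permutations, and we construct it by counting. Counting along cycles comes from finite model theory [20], [21], and Herwig and Lascar [22] gave a combinatorial proof of the theorem of [17]. Our proof does not use any of these results.

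Section II fixes the notation. Section III characterizes reversible separation by means of Horn rules. Section IV presents an algorithm for such rules and proves the delay theorem, and Section V derives the complexity of reversible separation. Sections VI and VII treat complete reset-free automata. We end with some open questions.

## II. Notation and Definitions

Let $V$ be a finite ranked alphabet, $V_n$ its set of symbols of arity $n$, and $V^T$ the set of trees over $V$. We assume that $V_0\neq\emptyset$ and that each symbol has one arity, written in unary. The root of a tree has level 0, and $\mathrm{root}_k(t)$ is the restriction of $t$ to the levels $0,\dots,k$. We write $s\approx_k t$ when $\mathrm{root}_k(s)=\mathrm{root}_k(t)$. A *context* $c$ is a tree with one hole, and $c\#t$ is the result of filling the hole with $t$. For a language $H$, we write $s\equiv_H t$ when $c\#s\in H\iff c\#t\in H$ for all $c$. Both $\approx_k$ and $\equiv_H$ are congruences.

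A *tree automaton* has a finite set of states, a set of final states, and transitions $(\sigma;q_0,q_1,\dots,q_n)$ with $\sigma\in V_n$, abbreviated $(\sigma;\bar q)$. Such a transition allows state $q_0$ at a node labeled $\sigma$ whose children have states $q_1,\dots,q_n$. Automata may be nondeterministic. The set of trees that can reach $q$ is $L(q)$. An automaton is *trim* if each state occurs in an accepting run.

A deterministic automaton is *complete* if it has a transition for all $\sigma,q_1,\dots,q_n$. It is *reset-free* if no two transitions differ only in the state of one child. It is *order k reset-free* [1] if this is required only when the two states in question are reached by trees with a common k-root.

We take the characterization in [1, Theorem 3.4] as our definition of reversibility. A regular language $H$ is *k-reversible* if

$$s\approx_k t,\quad c\#s\in H,\quad c\#t\in H\quad\Longrightarrow\quad s\equiv_H t. \tag{R}$$

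It is *reversible* if it is k-reversible for some k. We say that $H$, or an automaton accepting $H$, *separates* $T_1$ from $T_2$ if $T_1\subseteq H$ and $H\cap T_2=\emptyset$.

A *rule system* consists of a finite nonempty set $\Pi$ of predicates and, for each $\sigma\in V_n$, a finite set of rules

$$P_1(x_{i_1})\wedge\dots\wedge P_s(x_{i_s})\Rightarrow P(x_i),\qquad s\ge0,\quad i,i_1,\dots,i_s\in\{0,\dots,n\}.$$

Here $x_0$ stands for the tree $\sigma(x_1,\dots,x_n)$. Thus a rule may pass information upwards, downwards or between siblings. A rule written without variables is imposed on $x_0$ for every $\sigma$.

A *type* is a subset of $\Pi$. A tuple of types $(\alpha_0,\dots,\alpha_n)$ is *$\sigma$-valid* if it satisfies the rules for $\sigma$ when $P(x_i)$ is read as $P\in\alpha_i$. Tuples are compared and intersected componentwise. The tuple $(\Pi,\dots,\Pi)$ is valid, and intersections of valid tuples are valid.

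A *model* is a map $\lambda:V^T\to2^\Pi$ such that $(\lambda(t),\lambda(t_1),\dots,\lambda(t_n))$ is $\sigma$-valid for every $t=\sigma(t_1,\dots,t_n)$. It is *k-definite* if $\lambda(t)$ depends only on $\mathrm{root}_k(t)$, and *definite* if this holds for some k. A type is *unavoidable* if every definite model has a value that contains it.

## III. Separation by k-Reversible Tree Languages

Let $A$ be a trim automaton for $T_1$, with states $Q$, and let $A'$ be an automaton for $T_2$, with states $Q'$. We define a rule system $\Phi(A,A')$ that does not depend on k. Its predicates are $E_{pq}$ for $p,q\in Q$, $X_{pr}$ for $p\in Q$ and $r\in Q'$, and $Z$. In the following rules, $(\sigma;\bar p)$ and $(\sigma;\bar q)$ range over the transitions of $A$, and $(\sigma;\bar r)$ over those of $A'$.

- (E1) $\bigwedge_{l\ge1}E_{p_lq_l}(x_l)\Rightarrow E_{p_0q_0}(x_0)$.
- (E2) $E_{p_ip_i}(x_i)\wedge E_{q_iq_i}(x_i)\wedge\bigwedge_{0\le l\le n,\ l\ne i}E_{p_lq_l}(x_l)\Rightarrow E_{p_iq_i}(x_i)$, for $i\ge1$.
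- (E3) $E_{pq}\Rightarrow E_{qp}$ and $E_{pq}\wedge E_{qq'}\Rightarrow E_{pq'}$.
- (E4) $E_{pp}\wedge E_{qq}\Rightarrow E_{pq}$, for final $p,q$.
- (X1) $\bigwedge_{l\ge1}X_{p_lr_l}(x_l)\Rightarrow X_{p_0r_0}(x_0)$.
- (X2) $X_{pr}\wedge E_{pq}\Rightarrow X_{qr}$.
- (X3) $X_{pr}\Rightarrow Z$, for final $p,r$.

*Lemma 3.1:* For every k, some k-reversible language separates $T_1$ from $T_2$ if and only if $\Phi(A,A')$ has a k-definite model in which $Z$ never holds.

*Proof:* Let $H$ be a separator that satisfies (R). Put $E_{pq}$ in $\lambda(t)$ when there are $s\in L(p)$ and $s'\in L(q)$ with $s\approx_k s'\approx_k t$ and $s\equiv_H s'$. Define $X_{pr}$ in the same way with $s'\in L(r)$, and let $Z$ hold nowhere. Since $A$ is trim, (R) gives the following fact.

$(*)$ For $p\in Q$, two trees of $L(p)$ with the same k-root are $\equiv_H$-equivalent.

Rules (E1) and (X1) hold because $\approx_k$ and $\equiv_H$ are congruences. Rules (E3) and (X2) follow from $(*)$, and (E4) is (R) for the empty context. The premise of (X3) never holds, since $H$ is a separator.

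Suppose that the premises of (E2) hold at $t=\sigma(t_1,\dots,t_n)$. For each $l\ge1$ choose $s_l\in L(p_l)$ and $s_l'\in L(q_l)$ with the k-root of $t_l$, in such a way that $s_l\equiv_H s'_l$ for $l\ne i$. By $(*)$ and the premise $E_{p_0q_0}$,

$$\sigma(s_1,\dots,s_n)\equiv_H\sigma(s'_1,\dots,s'_n)\equiv_H\sigma(s_1,\dots,s'_i,\dots,s_n).$$

The first of these trees is a subtree of a member of $T_1$. Hence some context takes both $s_i$ and $s'_i$ into $H$, and (R) gives $s_i\equiv_Hs'_i$. So $\lambda$ is a model, and it is k-definite by construction.

Conversely, let $\lambda$ be a k-definite model without $Z$. By (E3), the relation $E(t)=\{(p,q):E_{pq}\in\lambda(t)\}$ is an equivalence on a subset of $Q$. We define sets $C(t)\subseteq Q$ by induction. For $t=\sigma(t_1,\dots,t_n)$, call a transition $(\sigma;\bar p)$ *enabled* at $t$ if $p_l\in C(t_l)$ for all $l\geq 1$. Let $C(t)$ consist of the states that are $E(t)$-related to $p_0$ for some enabled transition. By (E1) and induction, $C(t)$ is empty or a single class of $E(t)$, and it contains $p_0$ for every enabled transition.

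Let $H$ be the set of trees $t$ such that $C(t)$ contains a final state. A deterministic automaton computes the pair $(\mathrm{root}_k(t),C(t))$. Therefore $H$ is regular, and trees with the same pair are $\equiv_H$-equivalent. If $t\in L(p)$ then $p\in C(t)$, so $T_1\subseteq H$. If $t\in L(r)$ and $p\in C(t)$, then induction with (X1) and (X2) gives $X_{pr}\in\lambda(t)$. By (X3), $H\cap T_2=\emptyset$.

To verify (R), let $s\approx_ks'$ and $c\#s,c\#s'\in H$. By (E4), $C(c\#s)=C(c\#s')\ne\emptyset$. We carry this equality down to the hole. Let $u$ and $u'$ differ only in their $i$th children $v\approx_kv'$, and suppose that $C(u)=C(u')\neq\emptyset$. Take $(\sigma;\bar p)$ enabled at $u$ and $(\sigma;\bar q)$ enabled at $u'$. Since $\lambda(v)=\lambda(v')$, the premises of (E2) hold at $u$. Thus $(p_i,q_i)\in E(v)$, and $C(v)=C(v')\ne\emptyset$. At the hole we obtain $C(s)=C(s')$, so $s\equiv_Hs'$. □

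## IV. A Delay Theorem for Trees

Fix an arbitrary rule system with $m$ predicates, and put $K=2^{m^2}$ and $J=3^m$. The algorithm in Fig. 1 maintains a family $\mathcal C$ of types that are still possible values and a family $\mathcal R$ of types known to be unavoidable. A type is always added to $\mathcal R$ together with its subsets. The family $\mathcal C$ will always contain $\Pi$ and be closed under intersection. We write $S=\mathcal C\cap\mathcal R$, which is also closed under intersection.

For $\sigma\in V_n$, let $\sigma\langle\alpha_1,\dots,\alpha_n\rangle$ be the least $\sigma$-valid tuple $(\gamma_0,\dots,\gamma_n)\in\mathcal C^{n+1}$ with $\gamma_i\supseteq\alpha_i$ for all $i\ge1$.

> **Input:** A rule system.
>
> **Output:** The family of its unavoidable types.
>
> **Method:** Set $\mathcal C=2^\Pi$ and $\mathcal R=\{\emptyset\}$. While some step below changes $\mathcal C$ or $\mathcal R$, perform the first such step.
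>
> 1. For some $\sigma\in V_n$ and $\alpha_1,\dots,\alpha_n\in\mathcal R$, let $\bar\gamma=\sigma\langle\alpha_1,\dots,\alpha_n\rangle$. Add $\gamma_0$ to $\mathcal R$. Delete from $\mathcal C$ every type that, for some $i\ge1$, contains $\alpha_i$ but not $\gamma_i$.
> 2. For each $(\alpha^1,\dots,\alpha^m)\in U_K$, add to $\mathcal R$ the least member of $\mathcal C$ that contains $\alpha^1\cup\dots\cup\alpha^m$.
> 3. Delete from $\mathcal C$ every $\beta$ such that $(\beta\cap\omega,\omega)\notin W_J$ for some $\omega\in S$.
>
> Return $\mathcal R$.
>
> **EndMethod.**

Fig. 1. Computation of the unavoidable types. The sets $U_K$ and $W_J$ are defined in the text.

Steps 2 and 3 are reached only when Step 1 changes nothing. In that situation, $\alpha_1,\dots,\alpha_n\in S$ implies $\gamma_i=\alpha_i$ for $i\geq 1$ and $\gamma_0\in S$. We then write $\gamma_0=\sigma^S(\alpha_1,\dots,\alpha_n)$.

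*The sets $U_h$.* Let $U_0=S^m$. Let $U_{h+1}$ consist of all results of applying an operation $\sigma^S$ componentwise to members of $U_h$. The sequence decreases and is constant from $h=K$ on. Define also

$$Y_0(t)=S,\qquad Y_{h+1}(\sigma(t_1,\dots,t_n))=\sigma^S(Y_h(t_1),\dots,Y_h(t_n)).$$

Thus $Y_h(t)$ is the set of values obtained by cutting $t$ at level $h$ and placing arbitrary members of $S$ at the cuts. By induction, $U_h=\bigcup_tY_h(t)^m$.

*The sets $W_j$.* These consist of pairs $(\alpha,\omega)\in S^2$ with $\alpha\subseteq\omega$. Informally, $W_j$ contains the pairs for which $\alpha$ can catch up with $\omega$ within $j$ levels. Let $W_0=\{(\omega,\omega):\omega\in S\}$. Put $(\alpha,\omega)$ in $W_{j+1}$ if, for all $\sigma\in V_n$, all $1\le i\le n$ and all $\omega_1,\dots,\omega_n\in S$ with $\omega_i=\omega$, there is an $\alpha_0$ such that

$$(\alpha_0,\sigma^S(\omega_1,\dots,\omega_n))\in W_j\quad\text{and}\quad(\alpha_0,\omega_1,\dots,\omega_{i-1},\alpha,\omega_{i+1},\dots,\omega_n)\text{ is $\sigma$-valid}.\tag{1}$$

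This sequence increases and is constant from $j=J$ on. By induction on $j$,

$$(\alpha,\omega),(\alpha',\omega)\in W_j\ \Longrightarrow\ (\alpha\cap\alpha',\omega)\in W_j.\tag{2}$$

*Example 4.1:* Let $a$ be unary and let $b,b'$ be constants. Suppose that the rules put $P$ at $b$, put $P'$ at $b'$, and pass both predicates upwards through $a$. Step 1 adds $\{P\}$ and $\{P'\}$ to $\mathcal R$. Step 2 adds $\{P,P'\}$, which reflects that a definite model cannot distinguish $a^h(b)$ from $a^h(b')$ for large $h$. If a further rule passes $P$ downwards through $a$, then Step 3 deletes the types without $P$. Indeed, in a definite model $P$ holds at $a^h(t)$ for large $h$, and it then descends to $t$. □

*Lemma 4.2:* Throughout the algorithm, $\mathcal C$ is closed under intersection and contains all values of all definite models, and every member of $\mathcal R$ is unavoidable.

*Proof:* The statement holds initially. It implies $\Pi\in\mathcal C$, because the constant map $\Pi$ is a definite model. Closure under intersection is clearly preserved by Step 1, and it is preserved by Step 3 because of (2).

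Let $\lambda$ be a k-definite model, and assume the statement before a step. By minimality,

$$\alpha_i\subseteq\lambda(t_i)\text{ for all }i\ \Longrightarrow\ \sigma\langle\alpha_1,\dots,\alpha_n\rangle\subseteq\big(\lambda(\sigma(t_1,\dots,t_n)),\lambda(t_1),\dots,\lambda(t_n)\big).\tag{3}$$

In Step 1, such trees $t_i$ exist and can be chosen independently. Hence $\gamma_0$ is contained in a value of $\lambda$, and every value that contains $\alpha_i$ contains $\gamma_i$.

In Step 2, take $h>\max(k,K)$. Then $\alpha^1,\dots,\alpha^m\in Y_h(t)$ for some $t$. By (3) and induction on $h$, each member of $Y_h(t)$ is contained in $\lambda(t')$ for some $t'$ that agrees with $t$ on the levels less than $h$. Since $\lambda(t')=\lambda(t)$, the type added in this step is contained in $\lambda(t)$.

For Step 3 we prove the following claim for $0\le j\le k+1$:

> If $t$ and $t'$ agree on the levels at most $k-j$, and $\omega\in S$ satisfies $\omega\subseteq\lambda(t')$, then $(\lambda(t)\cap\omega,\omega)\in W_j$.

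Note that $\lambda(t)\cap\omega\in S$. For $j=0$ we have $\lambda(t)=\lambda(t')$, so the claim holds. To pass from $j$ to $j+1$, let $\sigma,i,\omega_1,\dots,\omega_n$ be as in (1), and put $\omega_0=\sigma^S(\omega_1,\dots,\omega_n)$. For $l\ne i$ choose $t_l$ with $\omega_l\subseteq\lambda(t_l)$. Let $u=\sigma(t_1,\dots,t,\dots,t_n)$ and $u'=\sigma(t_1,\dots,t',\dots,t_n)$. These trees agree on the levels at most $k-j$, and $\omega_0\subseteq\lambda(u')$ by (3). So $\alpha_0=\lambda(u)\cap\omega_0$ satisfies $(\alpha_0,\omega_0)\in W_j$. The tuple in (1) is valid because it is the intersection of $(\omega_0,\dots,\omega_n)$ with the tuple of $\lambda$ at $u$. This proves the claim.

For $j=k+1$ the trees $t$ and $t'$ are unrelated, and a suitable $t'$ exists for every $\omega\in S$. Since $W_{k+1}\subseteq W_J$, Step 3 deletes no value of $\lambda$. □

*Lemma 4.3:* When the algorithm stops, there is a $2(K+J)$-definite model with all values in $S$.

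*Proof:* We construct maps $\lambda_0,\dots,\lambda_{K+J}:V^T\to S$ such that $\lambda_{K+J}=\lambda_0$ and, for all $h<K+J$ and $t=\sigma(t_1,\dots,t_n)$,

$$(\lambda_{h+1}(t),\lambda_h(t_1),\dots,\lambda_h(t_n))\text{ is $\sigma$-valid.}\tag{4}$$

Let $\eta_0(t)$ be the least member of $\mathcal C$ that contains $\bigcup Y_K(t)$. This union has at most $m$ elements, so it is the union of $m$ members of $Y_K(t)$, possibly repeated. As Step 2 changes nothing, $\eta_0(t)\in S$. Define

$$\eta_{j+1}(t)=\sigma^S(\eta_j(t_1),\dots,\eta_j(t_n))\quad(j<J),$$

$$\lambda_0=\eta_J,\qquad\lambda_{h+1}(t)=\sigma^S(\lambda_h(t_1),\dots,\lambda_h(t_n))\quad(h<K).$$

Then (4) holds for $h<K$. Moreover $\lambda_K(t)\in Y_K(t)$, so $\lambda_K(t)\subseteq\eta_0(t)$. As Step 3 changes nothing, the following holds for $j=0$:

$$(\lambda_{K+j}(t),\eta_j(t))\in W_{J-j}\quad\text{for all }t.\tag{5}$$

Assume (5) for some $j<J$. For a constant $t$, put $\lambda_{K+j+1}(t)=\eta_{j+1}(t)$. For $t=\sigma(t_1,\dots,t_n)$ with $n\ge1$, apply (1) for each $i$, with $\omega_l=\eta_j(t_l)$ and $\alpha=\lambda_{K+j}(t_i)$. Let $\alpha_0^i$ be the least witness, which exists by (2), and put

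$$\lambda_{K+j+1}(t)=\alpha_0^1\cap\dots\cap\alpha_0^n.$$

By (2), condition (5) holds for $j+1$. Since $\lambda_{K+j}(t_i)\subseteq\eta_j(t_i)$, the intersection of the $n$ valid tuples given by (1) is the tuple required in (4). For $j=J$, condition (5) says that $\lambda_{K+J}=\eta_J=\lambda_0$.

Now let $\lambda(t)=\bigcap_{h<K+J}\lambda_h(t)\in S$. Intersecting the tuples (4) over all $h$, and using $\lambda_{K+J}=\lambda_0$, shows that $\lambda$ is a model. By induction, $\eta_j(t)$ depends only on $\mathrm{root}_{K+j}(t)$, and $\lambda_h(t)$ depends only on $\mathrm{root}_{K+J+h}(t)$. Hence $\lambda$ is $2(K+J)$-definite. □

*Theorem 4.4 (Delay theorem):* Let $\kappa(m)=2(2^{m^2}+3^m)$. Every rule system with $m$ predicates has a $\kappa(m)$-definite model all of whose values are unavoidable. The unavoidable types can be computed in exponential time.

*Proof:* The model of Lemma 4.3 has its values in $\mathcal R$, so they are unavoidable by Lemma 4.2. Every unavoidable type is contained in one of these values and hence belongs to $\mathcal R$. So the output is correct.

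The algorithm makes at most $2^{m+1}$ changes. Each takes time polynomial in the size of the system and in $2^{m^2(r+1)}$, where $r$ is the largest arity. □

## V. Complexity of Reversible Separation

*Theorem 5.1:* Given automata for $T_1$ and $T_2$ with $N$ states in total, it is decidable in exponential time whether a reversible language separates $T_1$ from $T_2$. If one does, then a k-reversible language does, with $k=\kappa(N^2+1)=2^{O(N^4)}$.

*Proof:* Trim the first automaton. The system $\Phi(A,A')$ has polynomial size and at most $N^2+1$ predicates. By Lemma 3.1, a reversible separator exists exactly when $\{Z\}$ is not unavoidable. In that case $Z$ never holds in the model of Theorem 4.4, and Lemma 3.1 turns that model into a separator. □

*Theorem 5.2:* The problem of Theorem 5.1 is EXPTIME-hard, even for deterministic automata. For each $d\ge1$ there are deterministic automata with $O(d)$ states and symbols for which the least k that admits a k-reversible separator is $2^{d+1}$.

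*Proof:* A *program* has variables $v_0,\dots,v_d$, where $d\ge1$, each with an explicit finite domain and an initial value. It also has a set of instructions. An instruction consists of a guard and two effects, all three being partial assignments to the variables. An *execution of height k* is a complete binary tree of instructions with k levels in which every guard is satisfied. Here the root receives the initial values, and each node passes its values to its two children after updating them by the respective effects.

It is EXPTIME-hard to decide whether a program has executions of every height. To see this, take an alternating polynomial-space machine [23] with binary branching whose computations all halt. Use one variable for each cell and one for the state and head position. A universal step becomes one instruction, and each existential choice becomes an instruction with two equal effects. Accepting configurations get an instruction that changes nothing, and rejecting configurations get none.

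Given a program, regard its instructions as binary symbols. Add a binary symbol $g$, unary symbols $a_0,\dots,a_{d+1}$ and constants $z_0,\dots,z_d$. Let $M_i$ be the set of trees built from instructions and $z_i$ in which all the guards are satisfied as far as $v_i$ is concerned. Put

$$L_i=g(M_i,M_i),\qquad T_1=\bigcup_{i=0}^d\big(a_i(L_i)\cup a_{i+1}(L_i)\big),\qquad T_2=a_{d+1}(L_0).$$

The values of $v_i$ from which a given subtree satisfies its guards form the whole domain, a singleton or the empty set. This set can be computed from the leaves upwards, and the leaves identify $i$. Hence $T_1$ and $T_2$ have deterministic automata of polynomial size, whose number of states is linear in the total size of the domains.

A k-root common to all the $L_i$ contains no constant. So such a root exists exactly when there is an execution of height k. We show that this happens exactly when there is no k-reversible separator.

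Suppose that trees $s_i\in L_i$, $0\le i\le d$, have a common k-root, and let $H\supseteq T_1$ be k-reversible. Both $a_i(s_{i-1})$ and $a_i(s_i)$ belong to $H$, so $s_0\equiv_H\dots\equiv_Hs_d$. Since $a_{d+1}(s_d)\in H$, we get $a_{d+1}(s_0)\in H\cap T_2$.

Suppose now that there is no common k-root. For a tree $s$, let $G(s)$ be the graph on $\{0,\dots,d+1\}$ with an edge $\{h,h+1\}$ whenever $\mathrm{root}_k(s)\in\mathrm{root}_k(L_h)$. Let $H$ consist of the trees $a_j(s)$ such that, for some $i$:

- $s=g(s_1,s_2)$, where $s_1$ and $s_2$ are built from instructions and $z_i$;
- $i$ and $j$ lie in the same component of $G(s)$.

This language is regular and contains $T_1$. It avoids $T_2$ because $0$ and $d+1$ are never connected.

To check (R), let $s\approx_ks'$ and $c\#s,c\#s'\in H$. If the hole has level 0, then the empty context is the only one that takes $s$ or $s'$ into $H$. If it has level 1, then $G(s)=G(s')$ and the indices of the constants of $s$ and $s'$ lie in one component. If it is deeper, then $c$ contains a constant, so $s$ and $s'$ are built from instructions and the same $z_i$. Exchanging them then affects neither condition in the definition of $H$. In all three cases $s\equiv_Hs'$.

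This proves hardness. For the last assertion take a binary counter, with all variables initially 0. Instruction $j$ requires $v_0=\dots=v_{j-1}=1$ and $v_j=0$, and both of its effects invert these $j+1$ bits. The greatest height of an execution is $2^{d+1}-1$. □

For a finite sample $X$, let $\mathrm{Rev}_k(X)$ be the least k-reversible language containing $X$. This is what the state-merging algorithm of [1] returns, since each of its merges is forced by (R).

*Corollary 5.3:* It is EXPTIME-complete to decide whether there is a k such that $\mathrm{Rev}_k(X)\cap T_2=\emptyset$ for every finite $X\subseteq T_1$. If there is one, then $k=\kappa(N^2+1)$ has this property.

*Proof:* A k-reversible separator contains every $\mathrm{Rev}_k(X)$. Conversely, the languages $\mathrm{Rev}_k(X)$ form a directed family, so their union contains $T_1$ and satisfies (R). The first half of the proof of Lemma 3.1 does not use regularity. Hence, if the union avoids $T_2$, that lemma yields a k-reversible separator. □

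For example, $T_1$ may be the set of skeletons of a context-free grammar, and $T_2$ the set of trees whose yield lies in a regular set of forbidden strings. It is then decidable whether some k prevents the inferred grammars from ever generating a forbidden string.

## VI. Reset-Free Automata and Group Tree Languages

Call a relation $\Delta\subseteq B^{n+1}$ *Latin* if any values of any $n$ coordinates extend to exactly one tuple of $\Delta$. A complete deterministic automaton is reset-free exactly when the transitions of each symbol of positive arity form a Latin relation. Every context then permutes the states, so we call the accepted languages *group tree languages*.

Let $A$, with state set $Q$, be the disjoint union of automata for $T_1$ and $T_2$, with final states $F_1$ and $F_2$. Remove the states with $L(q)=\emptyset$. The *graph* of $A$ has an edge $q_l\to q_0$ for each transition $(\sigma;\bar q)$ and each $l\ge1$. Write $p\sim q$ if $p$ and $q$ lie in the same strongly connected component.

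A transition $(\sigma;\bar q)$ is a *move with target $i$* if $q_i\sim q_0$. In particular, every transition is a move with target 0. In a move with target $i$, the state $q_i$ is reachable from every $q_l$. If $q_l\sim q_i$, the same transition is also a move with target $l$.

Let $\le$ and $\bowtie$ be the least relations on $Q$ such that $\le$ is reflexive and transitive, $\bowtie$ is reflexive and symmetric, and the following conditions hold.

- (G1) If $p\bowtie q$ and $p\le p'$, then $p'\bowtie q$.
- (G2) If $(\sigma;\bar p)$ and $(\sigma;\bar q)$ are moves with target $i$, and $p_l\bowtie q_l$ for all $l\ne i$, then $p_i\bowtie q_i$.
- (G3) If $(\sigma;\bar p)$ is a move with target $i$, $(\sigma;\bar q)$ is a move with target $j\ne i$, $p_i\le q_i$, and $p_l\bowtie q_l$ for all $l\ne i,j$, then $p_j\le q_j$.

Both relations can be computed in polynomial time. For a complete deterministic automaton $B$, let $B[q]$ be the set of states of $B$ reached by trees of $L(q)$.

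*Lemma 6.1:* Let $B$ be complete and reset-free. If $p\le q$ then $B[p]\subseteq B[q]$. If $p\bowtie q$ then $B[p]\cap B[q]\ne\emptyset$.

*Proof:* Take a transition $(\sigma;\bar q)$, an index $i\ge1$, and states $b_l\in B[q_l]$ for $l\ne0,i$. With these arguments fixed, $\sigma$ maps $B[q_i]$ injectively into $B[q_0]$. Thus $|B[q]|$ is constant on each component, and the injection is onto when $q_i\sim q_0$. Consequently, for a move with any target $i$, all choices of $b_l\in B[q_l]$ for $l\ne i$ extend to a transition of $B$ with $b_i\in B[q_i]$.

It suffices to check that inclusion and nonempty intersection satisfy (G1)–(G3). For (G1) this is clear. For (G2), choose $b_l\in B[p_l]\cap B[q_l]$ for $l\ne i$. The extension is unique, so $b_i\in B[p_i]\cap B[q_i]$. For (G3), take any $b_j\in B[p_j]$ and choose $b_l\in B[p_l]\cap B[q_l]$ for $l\ne i,j$. The first move gives an extension with $b_i\in B[p_i]\subseteq B[q_i]$. The second move and uniqueness then give $b_j\in B[q_j]$. □

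*Lemma 6.2:* If $p\le q$, then $q$ is reachable from $p$. If also $p\sim q$, then $q\le p$.

*Proof:* Use induction on the derivation of $p\le q$. Reflexivity and transitivity are immediate. In (G3) there is a path through $p_j,p_i,q_i,q_j$, in this order. If $p_j\sim q_j$, these four states lie in one component. Then $q_i\le p_i$ by induction, $(\sigma;\bar q)$ is a move with target $i$, and $(\sigma;\bar p)$ is a move with target $j$. So (G3) gives $q_j\le p_j$. □

In the rest of this section, $S$ is the family of sets $\alpha\subseteq Q$ that are upward closed for $\le$ and whose members are pairwise related by $\bowtie$. For $\sigma\in V_n$ with $n\ge1$, let $R_\sigma$ be the set of tuples $\bar\alpha\in S^{n+1}$ that are closed under moves. This means that, for every move $(\sigma;\bar q)$ with target $i$, if $q_l\in\alpha_l$ for all $l\ne i$ then $q_i\in\alpha_i$.

Given $i$ and sets $\alpha_l\in S$ for $l\ne i$, let $\alpha_i$ be the upward closure of

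$$\{p_i:(\sigma;\bar p)\text{ is a move with target $i$ and }p_l\in\alpha_l\text{ for all }l\ne i\}.\tag{6}$$

By (G1) and (G2), $\alpha_i\in S$. Moreover $\bar\alpha\in R_\sigma$. Indeed, let $(\sigma;\bar q)$ be a move with target $j\ne i$ and $q_l\in\alpha_l$ for $l\ne j$. Then $p_i\le q_i$ for some move in (6), so (G3) gives $p_j\le q_j$, and hence $q_j\in\alpha_j$.

We call such a tuple *$i$-generated*. It is the least member of $R_\sigma$ whose entries contain the given sets $\alpha_l$, $l\neq i$.

Define a graph on $S$ with two kinds of edges. There is an *inclusion edge* $\alpha\to\beta$ when $\alpha\supseteq\beta$. There is a *tuple edge* $\alpha_l\to\alpha_i$ for each $i$-generated tuple $\bar\alpha$ and each $l\ne i$.

*Lemma 6.3:* An inclusion edge on a cycle joins equal sets. If the edge $\alpha_l\to\alpha_i$ of an $i$-generated tuple lies on a cycle, then the tuple is also $l$-generated.

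*Proof:* Let $\alpha^0\to\alpha^1\to\dots\to\alpha^c=\alpha^0$ be a cycle that starts with the edge in question, and extend it periodically. For each edge of the cycle, assign to each $q\in\alpha^{h+1}$ a *predecessor* in $\alpha^h$. For an inclusion edge this is $q$ itself. For a tuple edge it is $p_l$, where $(\sigma;\bar p)$ is a chosen move in (6) with $p_i\le q$.

Taking predecessors once around the cycle defines a map $\pi:\alpha^0\to\alpha^0$. Choose $b\ge1$ such that $\pi^b$ is idempotent. Let $q\in\alpha^0$ and $e=\pi^b(q)$. Tracing predecessors from $q^{bc}=q$ and from $e^{bc}=e$ gives sequences $q^h,e^h\in\alpha^h$ with $q^0=e^0=e$. Every state is reachable from its predecessor, so all the $e^h$ lie in one component of $A$.

We show that $e^h\le q^h$ by induction on $h$. An inclusion edge changes neither state. For a tuple edge, let $(\sigma;\bar f)$ and $(\sigma;\bar p)$ be the chosen moves, so that

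$$f_l=e^h,\quad f_i\le e^{h+1},\qquad p_l=q^h,\quad p_i\le q^{h+1}.$$

The states $f_l,f_i,e^{h+1}$ lie in one component. So $(\sigma;\bar f)$ is also a move with target $l$, and $e^{h+1}\le f_i$ by Lemma 6.2. At each position other than $l$ and $i$, the states of the two moves belong to the same member of $S$, so they are related by $\bowtie$. As $f_l\le p_l$, condition (G3) gives $f_i\le p_i$. Hence $e^{h+1}\le q^{h+1}$.

For $h=bc$ we obtain $e\le q$. If the first edge is an inclusion edge, then $e=e^1\in\alpha^1$, so $q\in\alpha^1$. If it is a tuple edge, its move $(\sigma;\bar f)$ has target $l$, has $f_l=e$, and has all its states in the corresponding entries of the tuple. So $q$ belongs to the set generated at position $l$ by the other entries. Since $q\in\alpha^0$ was arbitrary, both assertions follow. □

*Theorem 6.4:* There is a complete reset-free automaton $B$ such that $B[p]\cap B[q]\ne\emptyset$ only if $p\bowtie q$. Consequently, a group tree language separates $T_1$ from $T_2$ if and only if no $p\in F_1$ and $q\in F_2$ satisfy $p\bowtie q$. This is decidable in polynomial time.

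*Proof:* The states of $B$ will be labeled by members of $S$. We first determine in what proportions the labels and the tuples of labels will occur.

Let $\rho(\alpha)$ be the number of members of $S$ from which $\alpha$ is reachable, including $\alpha$. Along an edge $\rho$ does not decrease, and it stays constant only if the edge lies on a cycle. By Lemma 6.3, $\alpha\subsetneq\beta$ implies $\rho(\alpha)>\rho(\beta)$. For $r\in R_\sigma$ put

$$\nu(r)=\min_i\sum_{l\ne i}\rho(r_l).$$

If $r$ is $i$-generated, then $\rho(r_i)$ is the largest of the $\rho(r_l)$, so the minimum is attained at $i$. By Lemma 6.3, $r$ is then $l$-generated for every $l$ at which the minimum is attained.

Let $r\subsetneq r'$ in $R_\sigma$. Then $\nu(r)\ge\nu(r')$. We claim that the inequality is strict if $r'$ is generated at some position. Suppose that equality holds, and let $l$ attain the minimum for $r$. Then $l$ attains it for $r'$ too, and $r$ and $r'$ agree outside position $l$. So $r'$ is $l$-generated, and its minimality gives $r'\subseteq r$, a contradiction.

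Let $|r|=\sum_l|r_l|$, and choose an integer $N_0$ larger than every $1+|r|$. Put $\nu'(r)=\nu(r)$ if $r$ is generated at some position, and $\nu'(r)=\nu(r)-(1+|r|)/N_0$ otherwise. Then $r\subsetneq r'$ implies $\nu'(r)>\nu'(r')$. For generated $r'$ this follows from the claim, and otherwise from $|r|<|r'|$.

Let $M$ be the $N_0$th power of a large integer. Define rational numbers $w(\alpha)$ for $\alpha\in S$, and $u_\sigma(r)$ for $r\in R_\sigma$, by

$$\sum_{\beta\supseteq\alpha}w(\beta)=M^{\rho(\alpha)},\qquad\sum_{r'\supseteq r}u_\sigma(r')=M^{\nu'(r)}.$$

By Möbius inversion, $w(\alpha)$ equals $M^{\rho(\alpha)}$ plus a combination of lower powers of $M$, with coefficients independent of $M$. The same holds for $u_\sigma(r)$ and $M^{\nu'(r)}$. So all these numbers are positive for large $M$. Extend $u_\sigma$ by zero to $S^{n+1}$. For every $i$ and all $\alpha_l\in S$, $l\ne i$, we have

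$$\sum_{\alpha_i\in S}u_\sigma(\alpha_0,\dots,\alpha_n)=\prod_{l\ne i}w(\alpha_l).\tag{7}$$

To prove this, sum each side over all families $(\beta_l)_{l\ne i}$ with $\beta_l\supseteq\alpha_l$. The right side gives $\prod_{l\ne i}M^{\rho(\alpha_l)}$. The left side gives $M^{\nu'(r)}$, where $r$ is the $i$-generated tuple with entries $\alpha_l$, and this is the same number. Möbius inversion on $S^n$ now yields (7).

By Lemma A.1 in the Appendix, there are a finite set $B$, a surjection $\mu:B\to S$, and Latin relations $\Delta_\sigma$ on $B$ that $\mu$ maps into $R_\sigma$. Use these relations as transitions. For a constant $\sigma$, the upward closure of $\{q:\sigma\in L(q)\}$ belongs to $S$ by (G1) and (G2). Send $\sigma$ to a state with this label.

By induction on trees, $b\in B[q]$ implies $q\in\mu(b)$. The members of $\mu(b)$ are pairwise related by $\bowtie$, which proves the first assertion. If no pair of $F_1\times F_2$ is related, then $B$ with final states $\bigcup_{p\in F_1}B[p]$ is a separator. If some pair is related, there is no separator by Lemma 6.1. □

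## VII. Complete Reset-Free Automata of Arbitrary Order

Let $A$ be as in Section VI. For a tree $t$, let $t^{(k)}$ be obtained by relabeling the root of each subtree $\sigma(t_1,\dots,t_n)$ with the letter $(\sigma,\mathrm{root}_k(t_1),\dots,\mathrm{root}_k(t_n))$. Such a letter $(\sigma,\tau_1,\dots,\tau_n)$ determines the k-root $\tau_0$ of its node.

Define an automaton $A_k$ over these letters. Its states are the pairs $(q,\tau)$ with $\tau\in\mathrm{root}_k(L(q))$. For each transition $(\sigma;\bar q)$ of $A$ and all states $(q_1,\tau_1),\dots,(q_n,\tau_n)$, it has a transition on $(\sigma,\tau_1,\dots,\tau_n)$ that leads to $(q_0,\tau_0)$. By induction on derivations, the relations $\le$ and $\bowtie$ of $A_k$ only relate states with the same second component.

*Lemma 7.1:* A complete order k reset-free automaton separates $T_1$ from $T_2$ if and only if $A_k$ has no pair $(p,\tau)\bowtie(q,\tau)$ with $p\in F_1$ and $q\in F_2$.

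*Proof:* Let $B$ be complete and order k reset-free, and let it read $(\sigma,\tau_1,\dots,\tau_n)$ as $\sigma$. Apply the proof of Lemma 6.1 to $A_k$ and $B$. It uses injectivity only for two states at the same child position of the same letter. Such states are reached by trees with a common k-root, so the proof remains valid. Therefore a related final pair excludes separation.

If there is no such pair, take the automaton given by Theorem 6.4 for $A_k$. On input $t$, compute $\mathrm{root}_k(t)$ together with the state of that automaton on $t^{(k)}$. The resulting automaton is complete and order k reset-free. None of its states is reached both from $T_1$ and from $T_2$. □

*Theorem 7.2:* It is decidable in exponential time whether, for some k, a complete order k reset-free automaton separates $T_1$ from $T_2$. If $A$ has $N$ states, it suffices to take $k=2^{O(N^4)}$.

*Proof:* We describe the relations of all the automata $A_k$ by one rule system over $V\cup\{\diamond\}$, where $\diamond$ is a new constant. Its predicates are $O_q$, $D_q$, $[p\le q]$, $[p\bowtie q]$ and $Z$. Every $D_q$ holds at $\diamond$. Each transition $(\sigma;\bar q)$ of $A$ gives the rules

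$$\bigwedge_{l\ge1}O_{q_l}(x_l)\Rightarrow O_{q_0}(x_0),$$

$$D_{q_i}(x_i)\wedge\bigwedge_{l\ne0,i}O_{q_l}(x_l)\Rightarrow D_{q_0}(x_0)\qquad(i\ge1,\ q_i\sim q_0).$$

No other rule will have $O_q$ or $D_q$ as its conclusion. Consider the least k-definite model, which exists because models are closed under intersection, and view it as a labeling of k-roots. There $O_q$ holds at $\tau$ exactly when $(q,\tau)$ is a state of $A_k$. Likewise, $D_q$ holds at $\tau$ exactly when $\tau=\mathrm{root}_k(c\#\diamond)$ for a context $c$ over $V$ that leads from some $p\sim q$ to $q$. Indeed, these facts are forced by the rules and are closed under them.

We claim that an edge $(q_i,\tau_i)\to(q_0,\tau_0)$ of $A_k$ lies on a cycle if and only if $q_i\sim q_0$ and $D_{q_i}$ holds at $\tau_i$. If it lies on a cycle, then $k+1$ turns of that cycle give the required context. Conversely, let $c$ and $p$ witness $D_{q_i}$ at $\tau_i$. Since $\tau_i$ does not contain $\diamond$, the hole of $c$ has level greater than k. So any context leading from $q_0$ to $p$, followed by $c$, leads from $(q_0,\tau_0)$ to $(q_i,\tau_i)$. This proves the claim.

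Now add the rules $O_q\Rightarrow[q\le q]$ and $O_q\Rightarrow[q\bowtie q]$, and the rules for transitivity, symmetry and (G1)–(G3). In (G2) and (G3), a relation between states at position $l$ becomes a predicate of $x_l$. The hypothesis that $(\sigma;\bar q)$ is a move with target $i$ becomes the premises $O_{q_l}(x_l)$ for $l\ge1$. When $i\ge1$, we also require $q_i\sim q_0$ and add the premise $D_{q_i}(x_i)$. Finally add $[p\bowtie q]\Rightarrow Z$ for $p\in F_1$ and $q\in F_2$.

By the claim, the least k-definite model records exactly the relations $\le$ and $\bowtie$ of $A_k$. By Lemma 7.1, a separator of order k exists if and only if some k-definite model avoids $Z$. The system has polynomial size and $O(N^2)$ predicates, so Theorem 4.4 completes the proof. □

## VIII. Conclusions and Future Work

We have shown that it is decidable whether reversible inference can keep one regular class of trees apart from another, and we have bounded the order that this requires. The bound comes from a delay theorem that applies to any condition expressible by local Horn rules. We have also extended separation by group languages from strings to trees, with and without access to k-roots.

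Theorem 4.4 does not cover arbitrary varieties of tree languages, so it does not settle the general question raised in [9]. The worst-case order of a reversible separator lies between $2^{\Omega(N)}$ and $2^{O(N^4)}$, and our lower bounds use alphabets that grow with the input. We also leave open separation by finite unions of reversible tree languages, whose string counterparts are studied in [24].

## Appendix: Construction of the Latin Relations

For binary symbols, the following lemma is close to Hilton's theorem on outline Latin squares [25]. By allowing a larger underlying set we obtain it for every arity.

*Lemma A.1:* Let $S$ be a finite set and $w:S\to\mathbb Q_{>0}$. For each $\sigma\in V_n$ with $n\ge1$, let $u_\sigma:S^{n+1}\to\mathbb Q_{\ge0}$ satisfy (7) for every $i$. Then there are a finite set $B$, a surjection $\mu:B\to S$ and Latin relations $\Delta_\sigma\subseteq B^{n+1}$ such that $u_\sigma(\mu(b_0),\dots,\mu(b_n))>0$ for all $\bar b\in\Delta_\sigma$.

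*Proof:* Choose a positive integer $D$ such that every $Dw(\alpha)$ is an integer. Take a set $X$ and a map $\mu:X\to S$ under which each $\alpha$ has $Dw(\alpha)$ preimages. For $\bar x\in X^{n+1}$ put

$$p_\sigma(\bar x)=\frac{u_\sigma(\mu(x_0),\dots,\mu(x_n))}{D\prod_{l=0}^nw(\mu(x_l))}.$$

A *line in direction $i$* is a subset of $X^{n+1}$ obtained by fixing all coordinates except the $i$th. By (7), $p_\sigma$ sums to 1 on every line.

Let $d$ be a common denominator of all values of all the $p_\sigma$. For each $\sigma$, place $d\,p_\sigma(\bar x)$ tokens on each $\bar x$. Every line then carries exactly $d$ tokens. For each direction $i$, choose a map $\varphi_i$ from the tokens to $\mathbb Z_d$ that is bijective on each line in that direction.

Let $r$ be the largest arity. Put $B=X\times\mathbb Z_d^{\,r}$, with $\mu$ acting on the first component. For $\sigma\in V_n$, write the element in position $l$ of a tuple as $(x_l,(g_{l,i})_{i\ne l},h_l)$. Here the first $n$ coordinates of $\mathbb Z_d^{\,r}$ are indexed by $i\in\{0,\dots,n\}\setminus\{l\}$, and $h_l\in\mathbb Z_d^{\,r-n}$. Put the tuple in $\Delta_\sigma$ if $\sum_lh_l=0$ and some token $z$ on $(x_0,\dots,x_n)$ satisfies

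$$\sum_{l\ne i}g_{l,i}=\varphi_i(z)\qquad\text{for }i=0,\dots,n.$$

Suppose that all positions except $j$ are given. They determine a line in direction $j$ and the left side of equation $j$. These determine $z$, and hence $x_j$. Each equation $i\ne j$ then determines $g_{j,i}$, and the condition $\sum_lh_l=0$ determines $h_j$. So exactly one extension exists, and $\Delta_\sigma$ is Latin. Finally, a point $\bar x$ carries a token only if the corresponding value of $u_\sigma$ is positive. □

## References

[1] D. López, J. M. Sempere, and P. García, "Inference of reversible tree languages," *IEEE Trans. Syst., Man, Cybern. B*, vol. 34, 2004.

[2] E. M. Gold, "Language identification in the limit," *Inform. Contr.*, vol. 10, pp. 447–474, 1967.

[3] D. Angluin, "Inference of reversible languages," *J. ACM*, vol. 29, pp. 741–765, 1982.

[4] Y. Sakakibara, "Efficient learning of context-free grammars from positive structural examples," *Inform. Computat.*, vol. 97, pp. 23–60, 1992.

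[5] H. Fernau, "Learning tree languages from text," in *Proc. COLT*, 2002, pp. 153–168.

[6] S. Kobayashi and T. Yokomori, "Learning approximately regular languages with reversible languages," *Theor. Comput. Sci.*, vol. 174, 1997.

[7] H. Straubing, "Finite semigroup varieties of the form V∗D," *J. Pure Appl. Algebra*, vol. 36, 1985.

[8] B. Tilson, "Categories as algebra: An essential ingredient in the theory of monoids," *J. Pure Appl. Algebra*, vol. 48, 1987.

[9] T. Place and L. Segoufin, "A decidable characterization of locally testable tree languages," *Log. Methods Comput. Sci.*, vol. 7, no. 4, 2011.

[10] T. Place, L. van Rooijen, and M. Zeitoun, "On separation by locally testable and locally threshold testable languages," *Log. Methods Comput. Sci.*, vol. 10, no. 3, 2014.

[11] J. Goubault-Larrecq and S. Schmitz, "Deciding piecewise testable separability for regular tree languages," in *Proc. ICALP*, 2016.

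[12] M. Bojańczyk, "It is undecidable if two regular tree languages can be separated by a deterministic tree-walking automaton," arXiv:1703.04997, 2017.

[13] H. Comon *et al.*, *Tree Automata Techniques and Applications*, 2007, ch. 7.

[14] S. van Gool and J. Marti, "Modal unification step by step," in *Proc. Int. Workshop on Unification*, 2023.

[15] J. Černý, "Poznámka k homogénnym experimentom s konečnými automatmi," *Mat.-Fyz. Časopis*, vol. 14, 1964.

[16] C. J. Ash, "Inevitable graphs: A proof of the type II conjecture and some related decision procedures," *Int. J. Algebra Comput.*, vol. 1, 1991.

[17] L. Ribes and P. A. Zalesskii, "On the profinite topology on a free group," *Bull. London Math. Soc.*, vol. 25, 1993.

[18] J.-É. Pin and C. Reutenauer, "A conjecture on the Hall topology for the free group," *Bull. London Math. Soc.*, vol. 23, 1991.

[19] T. Place and M. Zeitoun, "Group separation strikes back," in *Proc. LICS*, 2023; arXiv:2205.01632.

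[20] S. S. Cosmadakis, P. C. Kanellakis, and M. Y. Vardi, "Polynomial-time implication problems for unary inclusion dependencies," *J. ACM*, vol. 37, 1990.

[21] Y. Ibáñez-García, C. Lutz, and T. Schneider, "Finite model reasoning in Horn description logics," in *Proc. KR*, 2014.

[22] B. Herwig and D. Lascar, "Extending partial automorphisms and the profinite topology on free groups," *Trans. Amer. Math. Soc.*, vol. 352, 2000.

[23] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[24] P. García, M. Vázquez de Parga, A. Cano, and D. López, "On locally reversible languages," *Theor. Comput. Sci.*, vol. 410, 2009.

[25] A. J. W. Hilton, "The reconstruction of Latin squares with applications to school timetabling and to experimental design," *Math. Programming Stud.*, vol. 13, 1980.
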